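# Inexact Proximal Methods without Projection: Oracle Complexity in Finite Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inexact proximal step with relative error yields a point and a vector that certifies it. The projection step of Solodov and Svaiter is built from that vector, while the descent method of Humes and Silva moves using the points alone. We determine how many steps are needed by the best method that sees only the points. Function values are not available, the regularization parameter is bounded below, and a solution lies in a given ball. For each fixed dimension $n$ and tolerance $\sigma\in(0,1)$, the number of steps needed to reach residual $\varepsilon$ has exact order $\log^n(1/\varepsilon)$. The upper bound holds for all maximal monotone operators. The lower bound holds for smooth convex minimization and for randomized methods. Since $O(n\log(1/\varepsilon))$ steps suffice when the vector is used, discarding it destroys polynomial oracle complexity. The same order holds for Lipschitz gradients and monotone maps evaluated with relative error $\sigma$.

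**Keywords:** proximal methods, relative errors, oracle complexity, convex programming, monotone operators

## 1. Introduction

The proximal point algorithm of Martinet (1970) and Rockafellar (1976) replaces a convex program, or a monotone inclusion, by a sequence of regularized subproblems. Its practical value depends on how roughly these may be solved. Solodov and Svaiter (1999) showed that any constant relative error $\sigma<1$ is acceptable if each step is followed by a projection onto a hyperplane. The normal to this hyperplane is the operator value $g$ that certifies the step. Humes and Silva (2005) then observed that, in optimization, an acceptable step is a descent step. Hence the projection can be omitted, and cluster points are still solutions. Their method uses $g$ only to accept a point.

This raises a question about all possible methods: what is lost when $g$ is discarded? The question also covers situations where there is no certificate, as when a gradient is known only up to a relative error (Polyak, 1987).

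Work on relative errors has concentrated on bounds that do not depend on the dimension. Gradient descent tolerates every $\sigma<1$ (Polyak, 1987; Vernimmen and Glineur, 2025). Accelerated and extragradient methods keep their rates when $\sigma$ is small in terms of the condition number (Kornilov et al., 2023; Vasin et al., 2025). The recent lower bounds of Vasin and Gasnikov (2026) use quadratics whose dimension grows with the number of steps. In a given $\mathbb R^n$, however, the benchmark is set by cutting plane methods, which need only $O(n\log(1/\varepsilon))$ exact evaluations (Nemirovsky and Yudin, 1983). We know of no earlier result that says what becomes of this benchmark under a constant relative error.

We settle the question in every fixed dimension. Consider methods that see neither $g$ nor function values and whose regularization parameters are bounded below. For every fixed $\sigma\in(0,1)$, the best of them needs

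$$\Theta\big(\log^n(1/\varepsilon)\big)$$

steps to reach residual $\varepsilon$, given a ball that contains a solution. Only steps are counted, not arithmetic operations.

The lower bound shows that no such method has complexity polynomial in $n$ and $\log(1/\varepsilon)$, however small $\sigma$ is. This is so even for smooth convex minimization, and even when the errors in the gradient are random and unbiased. The upper bound shows that the points alone suffice to solve monotone inclusions with polylogarithmic complexity, however close $\sigma$ is to one. This is the setting in which the iteration without projection is known to fail (Solodov and Svaiter, 1999).

Section 2 describes the model and states the main theorem. Section 3 treats the optimization case and proves the lower bound. Section 4 turns to maximal monotone operators and proves the upper bound.

## 2. Proximal steps and relative errors

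Throughout, $\sigma\in(0,1)$, logarithms are in base 2, and $\|\cdot\|$ is the Euclidean norm. Let $T$ be a maximal monotone operator on $\mathbb R^n$ with a zero in the closed unit ball. We call $x$ an *$\varepsilon$-solution* if $T(x)$ contains a vector of norm at most $\varepsilon$.

In a *proximal step*, a method chooses $z\in\mathbb R^n$ and $\alpha\ge1$.¹ It receives a point $x$ such that, for some undisclosed $g\in T(x)$,

$$\|g+\alpha(x-z)\|\le\sigma\max\{\|g\|,\alpha\|x-z\|\}.\tag{AC}$$

This is the criterion of Solodov and Svaiter, also used by Humes and Silva. In an *evaluation* of a single-valued map $F$, a method chooses $z$ and receives a vector $d$ such that²

$$\|F(z)-d\|\le\sigma\|d\|.\tag{RE}$$

In both cases any answer that meets the criterion may be returned, and the choice may depend on earlier queries. The method has no other information on the operator. It may compute without restriction and output any point.

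We first note that the region described by (AC) lies in a ball that avoids the origin.

**Lemma 1.** *Let $\lambda=\frac12\big((1-\sigma)+(1-\sigma)^{-1}\big)$ and $\hat\sigma=\sqrt{1-\lambda^{-2}}<1$. If $\|g-u\|\le\sigma\max\{\|g\|,\|u\|\}$, then*

$$\|g\|^2+\|u\|^2\le2\lambda\langle g,u\rangle,\qquad\text{that is,}\qquad\|g-\lambda u\|\le\hat\sigma\|\lambda u\|.$$

**Proof:** The first inequality is symmetric and homogeneous, so we may assume that $\|u\|=1\ge\|g\|=s$. Then $s\ge1-\sigma$ and $2\langle g,u\rangle\ge1+s^2-\sigma^2$. The ratio $(1+s^2)/(1+s^2-\sigma^2)$ decreases in $s$ and equals $\lambda$ at $s=1-\sigma$. The second form follows by expanding the square. □

The two kinds of query can simulate each other. Let $J=(I+T/\lambda)^{-1}$ and $F=\lambda(I-J)$. Then $J$ is nonexpansive, and $F$ is monotone, $\lambda$-Lipschitz, and has the same zeros as $T$ (Rockafellar, 1976). Take a proximal step at $z$ with $\alpha=1$ and put $d=\lambda(z-x)$. Since $x=J(x+g/\lambda)$, Lemma 1 gives

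$$\|F(z)-d\|=\lambda\|J(z)-x\|\le\|d-g\|\le\hat\sigma\|d\|.\tag{1}$$

Conversely, let $T$ be single-valued and $L$-Lipschitz, and let $\|T(z)-d\|\le\tau\|d\|$. For $\alpha\ge1$, the point $x=z-d/\alpha$ satisfies

$$\|T(x)+\alpha(x-z)\|\le(\tau+L)\,\alpha\|x-z\|.\tag{2}$$

For comparison, let us see what can be done when $g$ is disclosed. The argument is the center of gravity method of Levin (1965) and Newman (1965).

**Proposition 1.** *If each proximal step also returns $g$, then for $\varepsilon\le1$ an $\varepsilon$-solution can be found in at most $1+2n\log\frac{4}{(1-\sigma)\varepsilon}$ steps.*

**Proof:** Let $x^*$ be a zero in the unit ball, and start with the ball of radius 2 about the origin. Take a step with $\alpha=1$ at the centroid $z$ of the current body. If $\|g\|>\varepsilon$, intersect the body with $\{y:\langle g,y-z\rangle\le0\}$.

Lemma 1 gives $\langle g,z-x\rangle\ge(1-\sigma)\|g\|^2/2$, and monotonicity gives $\langle g,x^*-x\rangle\le0$. Hence the ball of radius $(1-\sigma)\varepsilon/2$ about $x^*$ is never cut. A cut through the centroid leaves at most the fraction $1-1/e<2^{-1/2}$ of the volume (Grünbaum, 1960), and the bound follows. □

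Without $g$, the dimension moves to the exponent.

**Theorem 1.** *Fix $n\ge1$ and $\sigma\in(0,1)$. There are $C,\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$.*

1. *There is a deterministic method that finds an $\varepsilon$-solution in at most $C\log^n(1/\varepsilon)$ proximal steps, for every maximal monotone operator on $\mathbb R^n$ with a zero in the unit ball.*
2. *Consider any randomized method that takes fewer than $\big(\log(1/\varepsilon)/(16n)\big)^n$ proximal steps. There are a convex function $f$, with 1-Lipschitz gradient and a minimizer in the unit ball, and acceptable answers for $T=\nabla f$, such that the output fails to be an $\varepsilon$-solution with probability at least $9/10$.*

*Both statements also hold for evaluations of monotone 1-Lipschitz maps in place of proximal steps.*

## 3. The optimization case

We build a convex function in which each coordinate has a hidden target. Until the $i$-th coordinate is near its target, the $i$-th partial derivative is so large that a relative error conceals the later targets. Locating a target takes a bisection. The target of each coordinate is a random function of all later coordinates, so every trial in one bisection forces the method to repeat the earlier ones.

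Fix positive integers $k\le n$ and $t$ such that

$$(10t)^k\le2^t.\tag{3}$$

Then $t\ge6$. Define

$$q=2^t,\qquad N=t^k,\qquad\delta=q^{-3},\qquad r_i=q^{5i},\qquad h_i=4kr_i .$$

By (3), $q\ge10^kN\ge60^k$. For $v\in\mathbb R^k$ write $v_{>i}=(v_{i+1},\dots,v_k)$ and $v_{\ge i}=(v_i,\dots,v_k)$. An empty vector has norm zero and an empty product equals one.

Let $\omega(s)=\cos^2(\pi s/2)$ for $|s|\le1$ and $\omega(s)=0$ otherwise. For $1\le i\le k$ and $\nu=(\nu_{i+1},\dots,\nu_k)\in\mathbb Z^{k-i}$, put

$$p_{i,\nu}(v)=\prod_{l>i}\omega(v_l/h_i-\nu_l).$$

For each $i$ these weights sum to one, and at most $2^k$ of them are nonzero at any point. Take independent coefficients $\xi_{i,\nu}$, uniformly distributed in $[-r_i/2,r_i/2]$. The $i$-th target and the offset from it are

$$a_i(v)=\sum_\nu\xi_{i,\nu}\,p_{i,\nu}(v),\qquad u_i(v)=v_i-a_i(v).$$

Note that $a_i$ depends only on $v_{>i}$. Let $\phi_i$ be the convex function with $\phi_i(0)=0$ and $\phi_i'(s)=\max\{-r_i,\min\{r_i,2s/\delta\}\}$, and set

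$$\Phi(v)=\tfrac12\|v\|^2+\sum_{i=1}^k\phi_i(u_i(v)).$$

Its partial derivatives are

$$\partial_l\Phi(v)=v_l+\phi_l'(u_l(v))-\sum_{i<l}\phi_i'(u_i(v))\,\partial_la_i(v).\tag{4}$$

**Lemma 2.** *For every choice of the coefficients, $\Phi$ is strongly convex and $\nabla\Phi$ is $q^4$-Lipschitz. Moreover:*

1. *$|u_l(v)-u_l(v')|\le\frac32\|v_{\ge l}-v'_{\ge l}\|_\infty$;*
2. *$|\partial_l\Phi(v)-v_l|\le2r_l$;*
3. *if $|u_l(v)|\ge\delta r_l/2$, then $|\partial_l\Phi(v)|\ge r_l/4$.*

**Proof:** We have $\sum_{m\in\mathbb Z}|\omega'(s-m)|\le\pi$ and, almost everywhere, $\sum_{m\in\mathbb Z}|\omega''(s-m)|\le\pi^2$. Therefore

$$|a_i|\le\frac{r_i}2,\qquad|\partial_la_i|\le\frac1{2k},\qquad|\partial_l\partial_{l'}a_i|\le\frac1{2k^2r_i}.$$

This gives item 1, as well as $\|\nabla u_i\|^2\le2$ and $r_i\|\nabla^2a_i\|\le1/(2k)$. The gradient of $\Phi$ is Lipschitz, and almost everywhere

$$\nabla^2\Phi=I+\sum_i\phi_i''(u_i)\nabla u_i\nabla u_i^{T}-\sum_i\phi_i'(u_i)\nabla^2a_i .$$

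The last sum has norm at most $1/2$. So the eigenvalues lie between $1/2$ and $3/2+4k/\delta\le q^4$.

The sum in (4) has absolute value at most $r_l/4$, which gives item 2. If $u_l(v)\ge\delta r_l/2$, then $\phi_l'(u_l(v))=r_l$ and $v_l>a_l(v)\ge-r_l/2$. Hence $\partial_l\Phi(v)\ge r_l/4$. The negative case is symmetric. □

We now rescale the coordinates so that the earlier partial derivatives dominate. With $S=4q^{12k}$, define on $\mathbb R^n$

$$f(x)=S^{-2}\Phi(v),\qquad v_l=Sq^{-7l}x_l\quad(1\le l\le k).\tag{5}$$

This function is convex and its gradient is $q^{-10}$-Lipschitz. By item 2 of Lemma 2, the minimizer of $\Phi$ satisfies $|v_l|\le2r_l$. Hence $f$ has a minimizer in the unit ball.

We describe a query $x$ by the corresponding $v$. The rule below treats queries that are very close as repetitions of one another.

**Algorithm 1.** *Answering Rule for Evaluations of $\nabla f$*

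1. *Initialization: Create an empty list of queries for each level $i=1,\dots,k$.*
2. *Test: Given a query $v$, visit the levels $i=1,2,\dots,k$ in order. Let $\hat v$ be the first member of the $i$-th list with $\|\hat v_{\ge i}-v_{\ge i}\|_\infty\le\delta r_i$. If there is none, append $v$ to the list and let $\hat v=v$. If $|u_i(\hat v)|>2\delta r_i$, the query is* blocked *at level $i$ and the test ends. Otherwise it* passes *level $i$.*
3. *Answer: If the query passes all levels, return $d=\nabla f(x)$. If it is blocked at level $j$, return*
$$d_l=\partial_lf(x)\ \ (l\le j),\qquad d_l=S^{-1}q^{-7l}v_l\ \ (j<l\le k),\qquad d_l=0\ \ (l>k).$$

We call $\hat v$ the *representative* of $v$ at level $i$. If $v$ is blocked at level $j$, then item 1 of Lemma 2 gives

$$|u_j(v)|>\delta r_j/2,\qquad\phi_j'(u_j(v))=r_j\operatorname{sign}u_j(\hat v).\tag{6}$$

**Lemma 3.** *Every answer satisfies $\|\nabla f(x)-d\|\le\|d\|/(2q)$. At every blocked query, $\|\nabla f(x)\|>q^{-15k}$.*

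**Proof:** Let the query be blocked at level $j$. By (6) and Lemma 2,

$$|d_j|=|\partial_jf(x)|\ge\frac{q^{-2j}}{4S},\qquad\|\nabla f(x)-d\|\le\sum_{l>j}\frac{2q^{-2l}}{S}\le\frac{4q^{-2j-2}}{S}.$$

So the relative error is at most $16q^{-2}\le1/(2q)$, and $\|\nabla f(x)\|\ge q^{-14k}/16>q^{-15k}$. □

Fix a deterministic method that makes at most $N$ queries. We say that a query *touches* the pair $(i,\nu)$ if its test visits level $i$ and $\|v_{>i}-h_i\nu\|_\infty\le2h_i$. List the distinct level-$i$ representatives of the queries that touch $(i,\nu)$, in order of appearance. We call the pair *lucky* if some query that touches it passes level $i$, and the representative $\hat v$ of the first such query

- is among the first $t$ in this list, and
- satisfies $p_{i,\nu}(\hat v)\ge2^{-k}$.

**Lemma 4.** *The probability that some pair is lucky is at most $1/15$.*

**Proof:** Fix $(i,\nu)$, and fix all coefficients except $\xi=\xi_{i,\nu}$. Whether a given query touches $(i,\nu)$ is decided without using $\xi$. If it does not, then neither its answer nor the update of the lists involves $\xi$. Indeed, either it is blocked before level $i$, or both $v$ and $\hat v$ lie outside the support of $p_{i,\nu}$. In particular, the event that $(i,\nu)$ is ever touched does not depend on $\xi$.

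Suppose that a query touches $(i,\nu)$ and is blocked at level $i$. By (4) and (6), its answer depends on $\xi$ only through the sign of $u_i(\hat v)$. Thus, until a touching query passes level $i$, the whole run is determined by one sign for each representative listed so far. The $s$-th of these representatives then has at most $2^{s-1}$ possible values. It follows that the point $\hat v$ in the definition of a lucky pair belongs to a set of fewer than $2^t$ points, and this set does not depend on $\xi$.

At each such point with $p_{i,\nu}(\hat v)\ge2^{-k}$, the value $u_i(\hat v)$ is affine in $\xi$, with slope at least $2^{-k}$ in absolute value. So $|u_i(\hat v)|\le2\delta r_i$ has probability at most $2^{k+2}\delta$. Integrating over the other coefficients,

$$\Pr[(i,\nu)\text{ is lucky}]\le2^{t+k+2}\delta\,\Pr[(i,\nu)\text{ is touched}].$$

A query touches at most $k5^k$ pairs. Summing over all pairs, the probability in question is at most

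$$Nk5^k\,2^{t+k+2}\delta=4k\,(10^kN)\,q\delta\le4k/q\le1/15 .\qquad\square$$

In the absence of lucky pairs, the costs of the levels multiply.

**Lemma 5.** *Suppose that no pair is lucky, and let $R_i=6Nh_i$. If a query $v$ passes level $i$, then the run contains at least $(t+1)^i$ queries $w$ with $\|w_{>i}-v_{>i}\|_\infty\le R_i$.*

**Proof:** Let us agree that every query passes level 0, where the claim is trivial. Take $i\ge1$ and assume the claim for $i-1$. Since $48kN\le5q\le q^2$, we have

$$2R_{i-1}\le\delta r_i\le h_i .\tag{7}$$

Let $v$ pass level $i$, and choose $\nu$ with $p_{i,\nu}(\hat v)\ge2^{-k}$. Then $v$ touches $(i,\nu)$. If an earlier query touching $(i,\nu)$ also passed level $i$, move to that query and repeat, choosing $\nu$ anew. There are at most $N-1$ moves. Each changes the coordinates after the $i$-th by at most $4h_i$.

We arrive at a pair $(i,\nu)$ and at the first touching query that passes level $i$, whose representative has weight at least $2^{-k}$. As the pair is not lucky, the queries touching it have at least $t+1$ distinct representatives. In the coordinates after the $i$-th, these lie within $3h_i$ of $h_i\nu$. Hence they lie within $4(N-1)h_i+5h_i\le5Nh_i$ of the original $v$.

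Each representative is itself a query that passed level $i-1$. By induction, at least $(t+1)^{i-1}$ queries lie within $R_{i-1}$ of it in the coordinates $i,\dots,k$. Distinct representatives are more than $\delta r_i$ apart in these coordinates. By (7), the $t+1$ sets of queries are disjoint. All their members $w$ satisfy $\|w_{>i}-v_{>i}\|_\infty\le5Nh_i+R_{i-1}\le R_i$. □

We can now prove the lower bound in explicit form.

**Theorem 2.** *Let $k\le n$ and $t$ be positive integers with $(10t)^k\le2^t$, and let $2^{-t}\le\sigma<1$. Consider a randomized method that makes fewer than $t^k$ evaluations or proximal steps. There are a convex function $f$ on $\mathbb R^n$, with 1-Lipschitz gradient and a minimizer in the unit ball, and acceptable answers, such that the output $x$ satisfies*

$$\|\nabla f(x)\|>2^{-15kt}$$

*with probability at least $14/15$.*

**Proof:** Take $f$ from (5) and answer evaluations by Algorithm 1. Answer a proximal step $(z,\alpha)$ by $z-d/\alpha$, where $d$ is the answer of Algorithm 1 at $z$. By Lemma 3 and (2) these answers are acceptable, because $1/(2q)+q^{-10}\le\sigma$.

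Fix the random choices of the method, and treat its output as one more query. There are then at most $N=t^k$ queries. By Lemma 4, with probability at least $14/15$ no pair is lucky. In that case Lemma 5 shows that no query passes level $k$. So the output is blocked, and Lemma 3 gives the inequality. By Fubini's theorem, some choice of the coefficients gives the same probability bound over the random choices of the method. □

The second part of Theorem 1 follows by taking $k=n$ and $t=\lfloor\log(1/\varepsilon)/(15n)\rfloor$. For small $\varepsilon$ this $t$ satisfies (3) and is at least $\log(1/\varepsilon)/(16n)$. The bound therefore persists even if the tolerance shrinks with $\varepsilon$, as long as $\sigma\ge\varepsilon^{1/(16n)}$.

We may also let the dimension grow. The choice $k=n$ and $t=\lceil10n\log(2n)\rceil$ satisfies (3). Thus, for fixed $\sigma$ and large $n$, an accuracy of $O(n^2\log n)$ bits already requires $(10n)^n$ steps.

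The concealed part of the gradient is so small that random noise hides it too.

**Corollary 1.** *Fix $n$ and $\sigma$. Suppose that each evaluation at $x$ returns a fresh uniform sample from the ball with center $\nabla f(x)$ and radius $\sigma\|\nabla f(x)\|$. For all small $\varepsilon$, the lower bound of Theorem 1 holds for these evaluations.*

**Proof:** Choose $k=n$ and $t=\lfloor\log(1/\varepsilon)/(15n)\rfloor$, and let $\tau=1/(2q)<\sigma/2$. Given the answer $d$ of Algorithm 1, a randomized method can draw a sample from the ball with center $d$ and radius $\sigma\|d\|$. By Lemma 3, this ball and the true one both contain the ball of radius $(\sigma-2\tau)\|d\|$ about $d$. Both have radius at most $(\sigma+\tau)\|d\|$.

The two samples can thus be coupled to agree with probability at least $1-3n\tau/\sigma$. The proof of Theorem 2 applies to the simulated run. The true run differs from it with probability at most $3nt^n2^{-t}/\sigma$, which tends to zero with $\varepsilon$. □

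## 4. Maximal monotone operators

We now construct a method that matches the lower bound. By (1), it is enough to work with evaluations of a monotone Lipschitz map.

When $\sigma$ is close to one, a single answer excludes only a narrow cone of possible zeros. We rely instead on the convexity of the set of maps that agree with all answers. If two such maps have distant zeros, the segment between them contains two maps that are *almost equal at every query* and whose zeros are still well separated. Near the midpoint of those zeros, monotonicity forces the values to be almost orthogonal to the line joining them. The problem then loses one dimension.

The next lemma says that an answer may be projected onto a cone that almost contains the true value. In this section,

$$\eta=(1-\sigma)^2/8 .$$

**Lemma 6.** *Let $K$ be a closed convex cone, $\|g-d\|\le\sigma\|d\|$, and $\operatorname{dist}(g,K)\le\eta\|d\|$. The projection $\tilde d$ of $d$ onto $K$ satisfies*

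$$\|\tilde d\|\ge\frac{1-\sigma}2\|d\|,\qquad\|g-\tilde d\|\le\frac{1+\sigma}2\|\tilde d\| .$$

**Proof:** Let $\tilde g$ be the projection of $g$ onto $K$, and put $\tau=\sigma+\eta<1$ and $w=d-\tilde d$. Since $\langle w,\tilde d\rangle=0$ and $\langle w,\tilde g\rangle\le0$,

$$\|\tilde g-\tilde d\|^2+\|w\|^2\le\|\tilde g-d\|^2\le\tau^2\|d\|^2=\tau^2\big(\|\tilde d\|^2+\|w\|^2\big).$$

Hence $\|\tilde g-\tilde d\|\le\tau\|\tilde d\|$ and $\|w\|\le\tau\|d\|$. The latter gives $\|\tilde d\|\ge(1-\tau)\|d\|\ge\frac78(1-\sigma)\|d\|$. Finally,

$$\|g-\tilde d\|\le\tau\|\tilde d\|+\eta\|d\|\le\Big(\sigma+\frac{1-\sigma}8+\frac{1-\sigma}7\Big)\|\tilde d\|.\qquad\square$$

The recursion will be applied under hypotheses that may be false, so we need procedures that accept arbitrary answers. A *strategy* is a deterministic rule that chooses query points and receives a vector for each. A map $F$ *fits* a run if (RE) holds for every query and its answer.

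Let $\mathcal M(L,R)$ be the set of monotone $L$-Lipschitz maps $F$ of a given Euclidean space such that $\langle F(x),x\rangle\ge0$ whenever $\|x\|=R$. This set is convex. Each of its members has a zero in the ball $B_R=\{x:\|x\|\le R\}$. Indeed, by Brouwer's theorem some $x$ is the projection of $x-F(x)$ onto $B_R$, and the boundary condition forces $F(x)=0$.

We prove the following statement by induction on $m$.

> **(H$_m$)** For each $\sigma\in(0,1)$ there is a constant $C$ with the following property. For all $L,R,\varepsilon>0$ there is a strategy in $\mathbb R^m$ that always makes at most $C\log^m(2+LR/\varepsilon)$ queries, all in $B_{2R}$. If some member of $\mathcal M(L,R)$ fits the run, then some answer has norm at most $\varepsilon$.

Statement (H$_0$) holds with one query, whose answer can only be zero. Next we use (H$_m$) to search an $m$-dimensional disc. Given a subspace $E\subseteq\mathbb R^n$ and $\rho>0$, define for $y\in E$

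$$K(y)=\begin{cases}E,&\|y\|\le\rho/4,\\ \{p\in E:\langle p,y\rangle\ge0\},&\|y\|>\rho/4.\end{cases}$$

**Lemma 7.** *Assume (H$_m$). Let $\dim E=m$, $c\in\mathbb R^n$, and $\rho,L,\varepsilon>0$. There is a strategy that always makes at most $C'\log^m(2+L\rho/\varepsilon)$ queries, where $C'$ depends only on $m$ and $\sigma$. Its queries have the form $c+y$, with $y\in E$ and $\|y\|\le\rho$.*

*Suppose that a monotone $L$-Lipschitz map $F$ with $\|F(c)\|\le L\rho$ fits the run, and that*

$$\operatorname{dist}(F(c+y),K(y))\le\eta\|d\|\tag{8}$$

*for each query $c+y$ and its answer $d$. Then some answer has norm at most $\varepsilon$.*

**Proof:** On $E$, let $\psi$ be the gradient of $2L\operatorname{dist}(\cdot,B_{\rho/4})^2$. It is monotone and $4L$-Lipschitz. The vector $\psi(y)$ is a nonnegative multiple of $y$, of norm $4L\max\{0,\|y\|-\rho/4\}$.

Run in $E$ the strategy of (H$_m$) for $\mathcal M(5L,\rho/2)$, with tolerance $(1+\sigma)/2$ and accuracy $(1-\sigma)\varepsilon/2$. When it asks for $y$, query $c+y$ and receive $d$. Let $\tilde d$ be the projection of $d$ onto $K(y)$, and pass on the answer $d'=\tilde d+\psi(y)$. The number and location of the queries are as stated.

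Now let $F$ be as in the statement. Put $G(y)=P_EF(c+y)+\psi(y)$, where $P_E$ is the orthogonal projection onto $E$. This map is monotone and $5L$-Lipschitz. For $\|y\|=\rho/2$, monotonicity of $F$ gives

$$\langle G(y),y\rangle\ge\langle F(c),y\rangle+L\rho\|y\|\ge0 .$$

So $G\in\mathcal M(5L,\rho/2)$. Since $\langle\tilde d,\psi(y)\rangle\ge0$, we have $\|d'\|\ge\|\tilde d\|$. By Lemma 6,

$$\|G(y)-d'\|\le\|F(c+y)-\tilde d\|\le\frac{1+\sigma}2\|d'\| .$$

Thus $G$ fits the inner run, and some $d'$ has norm at most $(1-\sigma)\varepsilon/2$. By Lemma 6 again, the corresponding $d$ has norm at most $\varepsilon$. □

Assume (H$_{n-1}$). At any moment of a run in $\mathbb R^n$, let $Z$ be the set of all zeros in $B_R$ of the members of $\mathcal M(L,R)$ that fit the answers received so far. This set can only shrink. The strategy for (H$_n$) is the following.

**Algorithm 2.** *Recursive Localization*

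*Let $M=\lceil400/\eta^2\rceil$. Stop as soon as an answer has norm at most $\varepsilon$ or $Z$ is empty.*

1. *Initialization: Let $r=R$.*
2. *Iteration: While $2r>(1-\sigma)\varepsilon/L$, choose a maximal set $A\subseteq Z$ whose points are at least $r/M^2$ apart. For each ordered pair of distinct points $a,b\in A$, put*
$$\ell=\frac{\|b-a\|}2,\qquad c=\frac{a+b}2,\qquad e=\frac{b-a}{2\ell},\qquad\rho=\frac{\eta\ell}4,$$
*and run the strategy of Lemma 7 with $E=e^\perp$ and Lipschitz constant $8L/\eta$. After all pairs have been treated, halve $r$.*
3. *Termination: Query any point of $Z$.*

**Lemma 8.** *If an iteration with parameter $r$ is completed without stopping, then at its end $\operatorname{diam}Z\le r$.*

**Proof:** Suppose that $F_0,F_M\in\mathcal M(L,R)$ fit all answers and have zeros $z_0,z_M\in B_R$ with $\|z_0-z_M\|>r$. For $0<j<M$, the map

$$F_j=(1-j/M)F_0+(j/M)F_M$$

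also belongs to $\mathcal M(L,R)$ and fits all answers. Choose a zero $z_j\in B_R$ of it. All the points $z_j$ belonged to $Z$ when the iteration began.

Fix $j$ with $\Delta=\|z_j-z_{j+1}\|>r/M$. Choose $a,b\in A$ within $r/M^2<\Delta/M$ of $z_j$ and $z_{j+1}$, respectively. Then $2\ell\ge(1-2/M)\Delta\ge2\Delta/3$. So $a\ne b$, and

$$\|a-z_j\|\le3\ell/M,\qquad\|b-z_{j+1}\|\le3\ell/M .$$

We check the hypotheses of Lemma 7 for $F_j$ and the search associated with $(a,b)$. First, $\|F_j(c)\|\le L\|c-z_j\|\le2L\ell=(8L/\eta)\rho$.

Let $x=c+y$ be a query of this search, with answer $d$. Put $g=F_j(x)$ and $g'=F_{j+1}(x)$. Both have norm at most $2\|d\|$, and

$$\|g-g'\|=\|F_0(x)-F_M(x)\|/M\le2\|d\|/M .$$

Monotonicity gives $\langle g,x-z_j\rangle\ge0$ and $\langle g',x-z_{j+1}\rangle\ge0$. Since $\|x-b\|\le2\ell$, it follows that

$$\langle g,x-a\rangle\ge-6\ell\|d\|/M,\qquad\langle g,x-b\rangle\ge-10\ell\|d\|/M .$$

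Now $x-a=y+\ell e$ and $x-b=y-\ell e$. Therefore

$$\langle g,y\rangle-\ell|\langle g,e\rangle|\ge-10\ell\|d\|/M .\tag{9}$$

As $\|y\|\le\eta\ell/4$, inequality (9) gives $|\langle g,e\rangle|\le(\eta/2+10/M)\|d\|$. If $\|y\|>\rho/4=\eta\ell/16$, it also gives $\langle g,y\rangle/\|y\|\ge-160\|d\|/(\eta M)$. In either case,

$$\operatorname{dist}(g,K(y))\le\Big(\frac\eta2+\frac{10}M+\frac{160}{\eta M}\Big)\|d\|\le\eta\|d\| .$$

This is (8). By Lemma 7 some answer has norm at most $\varepsilon$, so the algorithm would have stopped. □

We are ready for the upper bound.

**Theorem 3.** *For each $n\ge1$ and $\sigma\in(0,1)$ there is a constant $C$ such that the following holds for all $L,R,\varepsilon>0$.*

1. *There is a deterministic method that, for every monotone $L$-Lipschitz map $F$ on $\mathbb R^n$ with a zero in $B_R$, finds $x$ with $\|F(x)\|\le\varepsilon$ in at most $C\log^n(2+LR/\varepsilon)$ evaluations.*
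2. *There is a deterministic method that, for every maximal monotone operator on $\mathbb R^n$ with a zero in $B_R$, finds an $\varepsilon$-solution in at most $C\log^n(2+R/\varepsilon)$ proximal steps, all with $\alpha=1$.*

**Proof:** We first complete the induction. By Lemma 8, each iteration of Algorithm 2 starts with $\operatorname{diam}Z\le2r$. Comparing volumes, $A$ has at most $(1+4M^2)^n$ points. Each disc search makes at most $C'\log^{n-1}(2+2LR/\varepsilon)$ queries, all in $B_{2R}$. There are $O(\log(2+LR/\varepsilon))$ iterations, with a constant that depends only on $\sigma$. This gives the count in (H$_n$).

Suppose that some $F\in\mathcal M(L,R)$ fits the run. Then $Z$ always contains a zero of $F$. So either the algorithm stops with a small answer, or its last query $x$ is within $(1-\sigma)\varepsilon/L$ of that zero. In the second case $(1-\sigma)\|d\|\le\|F(x)\|\le(1-\sigma)\varepsilon$. This proves (H$_n$) for every $n$.

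For item 1, let $x^*\in B_R$ be a zero of $F$. Apply Lemma 7 with $E=\mathbb R^n$, $c=0$, $\rho=8R/\eta$, and accuracy $\varepsilon/2$. Clearly $\|F(0)\|\le L\rho$. At a query $y$ with $\|y\|>\rho/4$,

$$\langle F(y),y\rangle\ge\langle F(y),x^*\rangle\ge-2R\|d\|\ge-\eta\|d\|\,\|y\| .$$

So (8) holds at every query. Hence some query has $\|F(y)\|\le2\|d\|\le\varepsilon$.

For item 2, apply the same strategy to the map $F$ in (1), with $L=\lambda$ and tolerance $\hat\sigma$. It produces a proximal step with $\|d\|\le\varepsilon/2$. By (1), the point $x$ returned by that step has a certificate $g\in T(x)$ with $\|g\|\le2\|d\|\le\varepsilon$. □

This completes the proof of Theorem 1.

## 5. Final comments

This article starts from the result of Humes and Silva (2005) that the projection can be dropped in optimization. Proposition 1 and Theorem 1 show that the hyperplane behind the projection still carries information that the points cannot replace. With it the oracle complexity is polynomial, and without it the order is $\log^n(1/\varepsilon)$. In fixed dimension, this order is the same for convex functions and for monotone operators.

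Some of the ingredients have precedents. Proposition 1 is a classical argument, and an ellipsoid method driven by resolvents was recently given by Soleymani et al. (2026). Recursive bisection with a count of order $\log^n(1/\varepsilon)$ is also an established idea; see Gladin et al. (2020) for convex minimization with accurate gradients. The new step in Section 4 is the interpolation between maps in Lemma 8, which makes a recursion possible for every $\sigma<1$. Forcing repeated binary searches is in the spirit of the two-dimensional lower bound of Etessami et al. (2020) for Tarski fixed points, although the setting and the construction are different.

Algorithm 2 is a bound on information and is not proposed as a practical method. We give no efficient way to compute $Z$, and the constant in Theorem 3 grows very quickly with $n$. The two bounds match for fixed $n$ and $\sigma$, and we have not determined the complexity when $n$ grows with $1/\varepsilon$. The lower bound says nothing about methods that also see function values.

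## Notes

1. The unit ball and the bound $\alpha\ge1$ are normalizations, obtained by rescaling $x$ and $T$. Some lower bound on $\alpha$ is needed, since a single step with a sufficiently small $\alpha$ already returns an $\varepsilon$-solution.
2. Theorem 1 also holds if the right-hand side of (RE) is $\sigma\|F(z)\|$, as in Polyak (1987), or the maximum of the two expressions. For the upper bound, multiply each answer by $\lambda$ and use Lemma 1. For the lower bound, Lemma 3 implies $\|\nabla f(x)-d\|\le\|\nabla f(x)\|/q$.
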